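\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\PA}{\mathcal{P}_{\mathcal{A}}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\W}{\mathsf{W}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}

\title{Linear Convergence of Wasserstein Proximal Policy Gradient\\
without Transport Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Zhang, Gao and Li that
Wasserstein Proximal Policy Gradient (WPPG) converges linearly for
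entropy-regularized reinforcement learning. The proof compares the new policy
with its mixtures with the optimal policy, and then uses the monotonicity of
policy evaluation. It needs no Kantorovich potentials, no first-order
optimality condition and no performance difference lemma. The hypothesis,
step size, rate and constants of the original theorem are all retained. A few
more lines cover inexact policy evaluation.
\end{abstract}

\section{Introduction}

Many algorithms in reinforcement learning improve a policy by maximizing its
current action values while paying a penalty for moving. The choice of penalty
determines how the algorithm is analyzed. When it is the Kullback--Leibler
(KL) divergence, one obtains policy mirror descent, whose linear convergence
follows from the three-point inequality for Bregman divergences \citep{lan}.

For continuous actions, a natural alternative is the squared Wasserstein
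distance, which charges for how far the actions move. \citet{wppg} call the
resulting entropy-regularized scheme Wasserstein Proximal Policy Gradient
(WPPG). Their main theorem states that if the iterates satisfy Talagrand's
$T_2$ inequality, then the value gap plus a multiple of the squared Wasserstein
distance to the optimal policy decays like $\gamma^k$, where $\gamma$ is the
discount factor. Their proof differentiates the Wasserstein penalty, which
brings in Kantorovich duality and optimality conditions on a space of measures.

In this paper we show that the penalty does not have to be differentiated. The
gain that drives the contraction comes from the entropy, and all it asks of the
penalty is convexity under mixtures. This leads to the following results.

\begin{itemize}
\item We prove Theorem~1 of \citet{wppg} in full (Theorem~\ref{thm:exact}).
The proof consists of one lemma about mixtures and two chains of inequalities.
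The most advanced tool in it is Fatou's lemma.
\item The same argument gives their guarantee for inexact $Q$-functions, with
explicit constants (Theorem~\ref{thm:inexact}).
\end{itemize}

Appendix~\ref{app} shows that duality is also unnecessary for checking the
$T_2$ hypothesis in the bounded setting of \citet{wppg}. Neither theorem depends
on that appendix. As in their work, the guarantees concern the proximal update
itself, and not its operator-splitting implementation.

\subsection{Related Works}

\paragraph{On Wasserstein policy update}
Policy optimization was formulated as a Wasserstein gradient flow by
\citet{zhang}, and \citet{song} analyzed Wasserstein trust regions for finitely
many actions. After WPPG appeared, \citet{siska} proved convergence of the
continuous-time flow, and \citet{wpg} treated the flow and its explicit Langevin
discretization using Bellman operators and log-Sobolev inequalities.
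\citet{lascu} obtain linear rates for Wasserstein proximal schemes when the
objective is convex under mixtures. These works concern other dynamics or other
objectives. The only earlier proof of Theorem~\ref{thm:exact} that we know is
that of \citet{wppg}.

\paragraph{On convergence analysis}
The theorem, its Lyapunov function and the use of $T_2$ are due to
\citet{wppg}, who build on \citet{lan}. Both of our tools are classical.
Lemma~\ref{lem:mix} is a form of the three-point inequality \citep{ct}; see
\citet{akl} for a version on spaces of measures. We prove it by the mixture
argument behind the Pythagorean inequality of information theory
\citep{csiszar,topsoe}. The monotonicity argument comes from policy iteration
\citep{puterman}. \citet{johnson} showed how to analyze policy mirror descent
without the performance difference lemma, and \citet{nanda} analyze natural
policy gradient through Bellman monotonicity. \citet{wppg} also use monotonicity
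to bound the value functions. Our contribution is to show that these two tools
suffice for the whole convergence proof of WPPG.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy-Regularized Reinforcement Learning}

\paragraph{Markov decision processes.}
Fix a state space $\mathcal S$, an action space $\cA$, a transition kernel $P$,
a reward $r$, a discount factor $\gamma\in(0,1)$ and a temperature $\tau>0$.
The action space is a separable metric space with a $\sigma$-finite reference
measure $da$. The main example is a subset of $\R^d$ with Lebesgue measure.
Let $\PA$ be the set of probability densities $q$ on $\cA$ that have a finite
second moment and for which $q\log q$ is integrable. We write
\[
\langle f,q\rangle=\int fq\,da,\qquad
\Ent(q)=\int q\log q\,da,\qquad
\KL(p\|q)=\int p\log\frac pq\,da .
\]
A policy $\pi$ assigns a density $\pi(\cdot|s)\in\PA$ to each state $s$.
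Expressions such as $\Ent(\pi)$ and $\KL(\pi\|\pi')$ are functions of the state,
and inequalities between such functions are meant at every state.

\paragraph{Policy evaluation.}
Let $P^\pi$ be the state transition operator under $\pi$. The regularized
reward, the evaluation operator and the value function are
\[
r^\pi=\langle r,\pi\rangle-\tau\Ent(\pi),\qquad
T^\pi V=r^\pi+\gamma P^\pi V,\qquad
V^\pi=\sum_{j\ge0}(\gamma P^\pi)^jr^\pi .
\]
Directly from these definitions, $T^\pi$ preserves order, $T^\pi V^\pi=V^\pi$,
and
\begin{equation}\label{eq:eval}
(T^\pi)^nV^{\pi'}=\sum_{j<n}(\gamma P^\pi)^jr^\pi+(\gamma P^\pi)^nV^{\pi'}
\longrightarrow V^\pi\qquad(n\to\infty).
\end{equation}
Let $\pi^*$ be an optimal policy, put $V^*=V^{\pi^*}$ and $P^*=P^{\pi^*}$, and
let $\nu^*$ be a stationary distribution of $P^*$.

Like \citet{wppg}, we take the problem to be well posed. That is, $\pi^*$,
$\nu^*$ and the iterates below exist, and the expectations and discounted sums
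of their rewards and values converge absolutely. In particular, the last term in
\eqref{eq:eval} tends to zero. This integrability is automatic under their
boundedness assumptions (Appendix~\ref{app}).

\subsection{Wasserstein Proximal Policy Gradient}

The squared distance $\W^2(p,q)$ is the infimum of
$\E[\operatorname{dist}(X,Y)^2]$ over couplings with $X\sim p$ and $Y\sim q$.
Mixing a coupling of $(p_0,q)$ with a coupling of $(p_1,q)$ gives
\begin{equation}\label{eq:convex}
\W^2\big((1-t)p_0+tp_1,\,q\big)\le(1-t)\W^2(p_0,q)+t\,\W^2(p_1,q),
\qquad 0\le t\le1 .
\end{equation}

Given $\pi_k$, write $V_k=V^{\pi_k}$ and
$Q_k(s,a)=r(s,a)+\gamma\E[V_k(s')\mid s,a]$. With step size $\eta>0$, WPPG
chooses $\pi_{k+1}$ to maximize, at every state,
\begin{equation}\label{eq:wppg}
F_k(\pi):=\langle Q_k,\pi\rangle-\tau\Ent(\pi)-\frac1{2\eta}\W^2(\pi,\pi_k)
=T^\pi V_k-\frac1{2\eta}\W^2(\pi,\pi_k).
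\end{equation}
At state $s$ this depends on $\pi$ only through $\pi(\cdot|s)$, which ranges
over the densities in $\PA$ under which $Q_k(s,\cdot)$ is integrable.

\section{Convergence Analysis}

We treat exact policy evaluation in Section~\ref{sec:exact} and stochastic
estimates of the $Q$-function in Section~\ref{sec:inexact}.

\subsection{Exact Q-function}\label{sec:exact}

The hypothesis and the error measure are those of \citet{wppg}.

\begin{definition}[$T_2$ inequality]
A distribution $\mu$ satisfies $T_2(\lambda)$ if
$\KL(p\|\mu)\ge\frac\lambda2\W^2(p,\mu)$ for every distribution $p$ with finite
second moment.
\end{definition}

\begin{assumption}\label{as:T2}
For some $\lambda>0$, every $\pi_k(\cdot|s)$ with $k\ge1$ and $s\in\mathcal S$
satisfies $T_2(\lambda)$.
\end{assumption}

Put $J(\pi)=\E_{\nu^*}[V^\pi]$ and
$\mathcal D(\pi,\pi^*)=\E_{\nu^*}[\tfrac12\W^2(\pi,\pi^*)]$, and define
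\[
\Phi_k:=J(\pi^*)-J(\pi_k)+\lambda\tau\,\mathcal D(\pi_k,\pi^*).
\]

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:T2}, WPPG with step size $\eta=1/(\gamma\lambda\tau)$,
or any larger step size, satisfies
\[
\Phi_k\le\gamma^k\,\Phi_0\qquad\text{for all }k\ge0 .
\]
In particular, $\Phi_k\le\varepsilon$ once
$k\ge\frac1{1-\gamma}\log(\Phi_0/\varepsilon)$.
\end{theorem}

The proof uses one lemma. It says that the maximizer of an entropy-regularized
concave function beats each competitor by at least $\tau$ times a KL divergence.

\begin{lemma}[Mixture lemma]\label{lem:mix}
The set $\PA$ is convex. Let $G$ be a real-valued concave function on a convex
set $\mathcal C\subseteq\PA$, and let $\mu$ maximize $F=G-\tau\Ent$ on
$\mathcal C$. Then
\[
F(\mu)\ge F(p)+\tau\KL(p\|\mu)\qquad\text{for all }p\in\mathcal C .
\]
\end{lemma}

\begin{proof}
For any $\mu,p\in\PA$ and $0<t<1$, put $q_t=(1-t)\mu+tp$. Expanding the
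logarithms gives
\[
q_t\log q_t=(1-t)\Big(\mu\log\mu-\mu\log\frac{\mu}{q_t}\Big)
+t\Big(p\log p-p\log\frac p{q_t}\Big).
\]
The ratios $\mu/q_t$ and $p/q_t$ are bounded, so every term on the right is
integrable and $q_t\in\PA$. Integrating and dropping $\KL(\mu\|q_t)\ge0$, we get
$\Ent(q_t)\le(1-t)\Ent(\mu)+t\Ent(p)-t\KL(p\|q_t)$.

Now let $\mu$ be the maximizer and $p\in\mathcal C$. Since $G$ is concave,
\[
F(\mu)\ge F(q_t)\ge(1-t)F(\mu)+tF(p)+t\tau\KL(p\|q_t).
\]
Hence $F(\mu)\ge F(p)+\tau\KL(p\|q_t)$. Let $t\downarrow0$ and apply Fatou's
lemma to the nonnegative functions $p\log(p/q_t)-p+q_t$, whose integrals are
$\KL(p\|q_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $T=T^{\pi_{k+1}}$. The policy $\pi_k$ is a competitor in \eqref{eq:wppg}
and pays no penalty, so
\begin{equation}\label{eq:up}
V_k=F_k(\pi_k)\le F_k(\pi_{k+1})\le TV_k\le T^2V_k\le\cdots
\longrightarrow V_{k+1}.
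\end{equation}
Here the first two inequalities give $V_k\le TV_k$, the later ones follow by
applying $T$ repeatedly, and the limit is \eqref{eq:eval}.

Put $e_k=V^*-V_k$ and $w_k=\frac{\lambda\tau}2\W^2(\pi_k,\pi^*)$, so that
$\Phi_k=\E_{\nu^*}[e_k+w_k]$. By \eqref{eq:convex}, $F_k+\tau\Ent$ is concave at
each state. Thus \eqref{eq:up} and Lemma~\ref{lem:mix} give
\begin{equation}\label{eq:down}
V_{k+1}\ge F_k(\pi_{k+1})\ge F_k(\pi^*)+\tau\KL(\pi^*\|\pi_{k+1})
\ge T^{\pi^*}V_k-\gamma w_k+w_{k+1},
\end{equation}
where the last step uses $1/\eta\le\gamma\lambda\tau$ and
Assumption~\ref{as:T2}. Since $T^{\pi^*}V_k=V^*-\gamma P^*e_k$, this reads
\begin{equation}\label{eq:rec}
e_{k+1}+w_{k+1}\le\gamma\,(P^*e_k+w_k).
\end{equation}
Integrating against $\nu^*=\nu^*P^*$ yields $\Phi_{k+1}\le\gamma\Phi_k$. The
iteration count follows from $\gamma\le\exp(-(1-\gamma))$.
\end{proof}

\begin{remark}[Comparison with the original proof]
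The middle inequality of \eqref{eq:down} is the proximal bound of
\citet[Appendix~C.3]{wppg}. To reach it, they take an optimal Kantorovich
potential, invoke a first-order condition involving that potential and
$\log\pi_{k+1}$, and then eliminate the potential with a supporting-hyperplane
lemma. This relies on attainment in the dual transport problem and on the theory
of first variations of $\W^2$ and of the entropy \citep{santambrogio}.
Lemma~\ref{lem:mix} replaces all of these steps, and it uses only
\eqref{eq:convex} about the Wasserstein distance. The rest of their proof needs
the performance difference lemma, a stationary version of it, and an improvement
lemma based on a lower bound for the visitation distribution. These three lemmas
are replaced by \eqref{eq:up} and the identity
$T^{\pi^*}V_k=V^*-\gamma P^*e_k$.
\end{remark}

\begin{remark}[Convergence at every state]
The distribution $\nu^*$ enters only after \eqref{eq:rec}, so the proof also
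covers states outside its support. Let $S_n=\sum_{j=0}^n(P^*)^j$. Since
$e_k,w_k\ge0$, applying $S_n$ to \eqref{eq:rec} gives
$S_n(e_{k+1}+w_{k+1})\le\gamma S_{n+1}(e_k+w_k)$. Therefore
\[
e_k+w_k\le\gamma^kS_k(e_0+w_0)\le(k+1)\gamma^k\,\|e_0+w_0\|_\infty .
\]
\citet{chen} use geometrically weighted sums of powers of $P^*$ for the same
purpose in policy mirror descent.
\end{remark}

\subsection{Inexact Q-function}\label{sec:inexact}

Suppose now that the update uses a random estimate $Q_k+\Delta_k$ in place of
$Q_k$. Subtracting a term that does not depend on $\pi$, we may say that
$\pi_{k+1}$ maximizes
\[
\widehat F_k(\pi):=F_k(\pi)+\langle\Delta_k,\pi-\pi_k\rangle
\]
at every state. Let $\E_k$ denote expectation conditional on the estimates drawn
before iteration $k$.

\begin{assumption}\label{as:noise}
Each $\Delta_k$ is bounded, $\|\E_k\Delta_k\|_\infty\le\epsilon$, and
$\E_k\ell_k^2\le\sigma^2$, where
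$\ell_k=\sup_s\operatorname{Lip}\big(\Delta_k(s,\cdot)\big)$.
\end{assumption}

\citet{wppg} state the last condition with $\sup_{s,a}\|\nabla_a\Delta_k\|$ in
place of $\ell_k$. Integrating the gradient along segments, as their proof does,
gives the form above.

\begin{theorem}\label{thm:inexact}
Under Assumptions~\ref{as:T2} and~\ref{as:noise}, the inexact iterates with step
size $\eta\ge1/(\gamma\lambda\tau)$ satisfy
\[
\E\,\Phi_k\le\gamma^k\Phi_0+\frac{2\epsilon}{1-\gamma}
+\frac{\eta\sigma^2}{2(1-\gamma)^2}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Evaluating $\Delta_k$ along a coupling and using the Cauchy--Schwarz inequality
gives $\langle\Delta_k,\pi-\pi_k\rangle\le\ell_k\W(\pi,\pi_k)$. Also
$\ell_kx-x^2/(2\eta)\le c_k:=\eta\ell_k^2/2$ for all $x$. Hence
\[
V_k=\widehat F_k(\pi_k)\le\widehat F_k(\pi_{k+1})\le T^{\pi_{k+1}}V_k+c_k .
\]
The map $V\mapsto T^{\pi_{k+1}}V+c_k$ evaluates $\pi_{k+1}$ for the reward
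$r+c_k$. Iterating it as in \eqref{eq:up} gives
$\widehat F_k(\pi_{k+1})\le V_{k+1}+c_k/(1-\gamma)$. Lemma~\ref{lem:mix} applies
to $\widehat F_k$ just as it did to $F_k$ in \eqref{eq:down}, and we obtain
\[
e_{k+1}+w_{k+1}\le\gamma(P^*e_k+w_k)+\frac{c_k}{1-\gamma}
+\langle\Delta_k,\pi_k-\pi^*\rangle .
\]
Both $\pi_k$ and $\pi^*$ are fixed under $\E_k$, so the last term has
conditional mean at most $2\epsilon$. Integrating against $\nu^*$ gives
\[
\E\,\Phi_{k+1}\le\gamma\,\E\,\Phi_k+2\epsilon+\frac{\eta\sigma^2}{2(1-\gamma)},
\]
and summing the geometric series finishes the proof.
\end{proof}

This recovers Theorem~2 of \citet{wppg}. Their proof also produces an error that
is linear in $\epsilon$ and quadratic in $\sigma$, which they record as
$\mathcal O(\epsilon+\sigma)$.

\section{Conclusion}

Under the $T_2$ hypothesis, the linear convergence of WPPG follows from two
bounds on the optimal value of one proximal step. Monotonicity of policy
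evaluation bounds it from above by the next value function. Mixing with the
optimal policy bounds it from below. Neither bound uses duality or the Euclidean
structure of the action space.

\appendix

\section{Boundedness and the $T_2$ Inequality along the Iterates}\label{app}

\citet[Appendix~C.2]{wppg} verify Assumption~\ref{as:T2} for bounded problems.
They bound the oscillation of $\log\pi_k$ and then apply a perturbation theorem.
We follow their plan, but obtain the oscillation bound by moving a small amount
of mass, so that no potentials are needed. Write $\osc f=\sup f-\inf f$. The
perturbation theorem \citep[Corollary~1.7]{grs} states that if a distribution
$u$ on $\R^d$ satisfies $T_2(\lambda_0)$ and $f$ is bounded, then the
distribution proportional to $e^fu$ satisfies $T_2(\lambda_0e^{-\osc f}/8)$.

\begin{proposition}
Let $\cA\subset\R^d$ be compact, with diameter $R$ and volume $|\cA|>0$. Suppose
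that $r$ is bounded and $\Ent(\pi_0)$ is bounded above. Then the exact iterates
have the following properties.
\begin{enumerate}
\item[(i)] The functions $r^{\pi^*}$ and $r^{\pi_k}$ are bounded, so the
integrability required in Section~\ref{sec:prelim} holds. Moreover,
$\osc Q_k\le M$ for a constant $M$ independent of $k$ and $\eta$.
\item[(ii)] Suppose that the uniform distribution on $\cA$ satisfies
$T_2(\lambda_0)$, as it does for a ball or a cube. Let $\lambda$ be the positive
root of
\[
\lambda\,e^{\gamma R^2\lambda/2}=\tfrac18\lambda_0\,e^{-M/\tau}.
\]
Then Assumption~\ref{as:T2} holds with this $\lambda$ for every
$\eta\ge1/(\gamma\lambda\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Jensen's inequality gives $\Ent\ge-\log|\cA|$, so
$r^\pi\le b:=\sup r+\tau\log|\cA|$ for every policy. By hypothesis, $r^{\pi_0}$
is also bounded below. If $r^{\pi_k}$ is bounded, then so is $V_k$, and the first
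two inequalities of \eqref{eq:up} give
$r^{\pi_{k+1}}\ge V_k-\gamma P^{\pi_{k+1}}V_k$. By induction, each $r^{\pi_k}$
is bounded. The chain \eqref{eq:up} uses neither Assumption~\ref{as:T2} nor the
value of $\eta$, and it now yields
\[
V_0\le V_k\le V^*\le b/(1-\gamma).
\]
This bounds $r^{\pi^*}=V^*-\gamma P^*V^*$, and it bounds $Q_k$ uniformly in $k$
and $\eta$.

(ii) Fix a state $s$ and let $m=\pi_{k+1}(\cdot|s)$. Take $0<\alpha<\beta$ such
that $E_-=\{m\le\alpha\}$ and $E_+=\{m\ge\beta\}$ both have positive volume. Let
$u_\pm$ be the uniform densities on these sets. For $0<t<\beta|E_+|$, put
$q=m-tu_++tu_-\in\PA$.

Given a coupling $(X,Y)$ of $m$ and $\pi_k(\cdot|s)$, replace $X$ by an
independent draw from $u_-$ with probability $tu_+(X)/m(X)$. The result has law
$q$, and the replacement occurs with total probability $t$. Thus
$\W^2(q,\pi_k)\le\W^2(m,\pi_k)+tR^2$. Also $\langle Q_k,m-q\rangle\le tM$. The
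optimality of $m$, followed by the convexity of $x\log x$, gives
\[
t\Big(M+\frac{R^2}{2\eta}\Big)\ge\tau\big(\Ent(m)-\Ent(q)\big)
\ge\tau\int_{E_-\cup E_+}(m-q)\log q\,da
\ge t\tau\log\frac{\beta-t/|E_+|}{\alpha+t/|E_-|}.
\]
Divide by $t\tau$, let $t\downarrow0$ and use $1/\eta\le\gamma\lambda\tau$ to get
\[
\log(\beta/\alpha)\le B:=M/\tau+\gamma R^2\lambda/2 .
\]
Since $\alpha$ and $\beta$ were arbitrary, $\osc\log m\le B$ after changing $m$
on a null set. By the perturbation theorem, $m$ satisfies $T_2$ with constant
$\lambda_0e^{-B}/8=\lambda$.
\end{proof}

\end{document}
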